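\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\sgn}{sgn}

\title{The Exact Second-order Minimax Risk\\ for the Mean Residual Life at a Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the mean squared error of the empirical mean residual life at a point can be reduced when the density is $s$-H\"older near that point. For every $s>0$, the largest reduction that can be guaranteed is asymptotic to $\kappa_s n^{-(2s+2)/(2s+1)}$ times an explicit factor, where $\kappa_s$ is the value of a Gaussian decision problem. A nonlinear local correction attains it, and no linear correction does. The estimator puts no weight outside the support and preserves the sample mean exactly. Under the conditions of Fauzi and Maesono, whose kernel estimators gain order $n^{-4/3}$, it gains order $n^{-6/5}$ with the best possible constant. Attaining the bound needs two moments. Its optimality needs $2+1/s$ moments, and this exponent is sharp. We also show that adaptation to $s$ is impossible.
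\end{abstract}

\section{Introduction}\label{intro}
The mean residual life (MRL) tells how much longer a unit of a given age can be expected to last. It is a standard summary in reliability, survival analysis and insurance. Many smooth estimators of it have been recommended because their mean squared error is smaller than that of the empirical estimator. This article finds the largest reduction that is possible.

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on an interval $\Omega$ with endpoints $\omega'<\omega''$, and let $t$ be an interior point. Put
\begin{gather*}
S_f=\Pr(X>t),\qquad m_f=E(X-t\mid X>t),\qquad \sigma_f^2=\Var(X\mid X>t),\qquad c_f=m_f/S_f .
\end{gather*}
The dependence on $t$ is shown only when needed. With $S_n$ the proportion of observations above $t$, the empirical MRL is $m_n=(nS_n)^{-1}\sum_i(X_i-t)_+$, where $0/0=0$. Its large-sample theory is due to Yang~\cite{yan}, Hall and Wellner~\cite{HW}, and Cs\"org\H{o} and Zitikis~\cite{CZ}. We judge an estimator $T_n$ by its \emph{gain}
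\begin{gather}
\Delta_f(T_n)=E_f(m_n-m_f)^2-E_f(T_n-m_f)^2 .
\end{gather}

Kernel estimators of the MRL were studied by Guillam\'on \textit{et al.}~\cite{GNR} and by Mugdadi and Teweldemedhin~\cite{MT}. Chaubey and Sen~\cite{CS} smoothed with Poisson weights, and Abdous and Berred~\cite{AB} used local linear fitting. Our starting point is the work of Fauzi and Maesono~\cite{FM}, who removed boundary effects by smoothing after a transformation of $\Omega$ onto $\mathbb{R}$. They assume a twice continuously differentiable density and three moments. For a bandwidth $h$, their Theorem~3.1 gives a bias of order $h^2$ and a variance which lies below $\sigma_f^2/(nS_f)$ by a multiple of $c_f^2f(t)h/n$. Unless the leading bias coefficient vanishes, the best resulting gain has order $n^{-4/3}$. Moriyama~\cite{mor} later gave expansions of the same type for points moving into the tail. These results concern particular estimators and do not bound the gain of others.

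More is known for the distribution function. Reiss~\cite{rei} and Falk~\cite{fal} studied the deficiency of the empirical estimator relative to kernel estimators, and the order of the gain found below is the one suggested by that theory. Golubev and Levit~\cite{GL1,GL2} obtained exact second-order minimax results under integrated loss and for analytic distributions; see Dalalyan \textit{et al.}~\cite{DGT} for a semiparametric counterpart. Those solutions rest on linear smoothing. We know of no earlier exact result at a single point under H\"older smoothness, for the MRL or for the distribution function.

Our approach uses the fact that the influence function of $m_n$ jumps by $-c_f$ at $t$, whereas the density has no jump there. An apparent jump in the data near $t$ is therefore noise, and it carries information on the error of $m_n$. We show that the best use of this information is described by a Gaussian problem that depends on the smoothness alone. The main result, Theorem~\ref{thm:main}, identifies the best gain over all estimators with the value of that problem.

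Fix $s>0$, and write
\begin{gather*}
r=\lceil s\rceil-1,\qquad \alpha=s-r,\qquad \gamma=\frac{2s+2}{2s+1},\qquad
[\theta]_{s,J}=\sup_{x\ne y\in J}\frac{|\theta^{(r)}(x)-\theta^{(r)}(y)|}{|x-y|^\alpha}.
\end{gather*}
The interval $J$ is omitted when $J=\mathbb{R}$. Fix also $L,M>0$ and $I=[t-\rho,t+\rho]\subset\Omega$. We use the following conditions:
\begin{enumerate}
\item[\textbf{C1}.] $f\in C^r(I)$ and $[f]_{s,I}\le L$.
\item[\textbf{C2}.] $1/M\le f\le M$ on $I$.
\item[\textbf{C3}.] $E(X-t)_+^2\le M$.
\item[\textbf{C4}.] $E(X-t)_+^{2+1/s}<\infty$.
\end{enumerate}
Let $\F$ be the class of densities satisfying C1--C3. We call $f_0\in\F$ an \emph{inner point} if these inequalities are strict, and we put
\[
\U_\varepsilon(f_0)=\{f\in\F:|f-f_0|\le\varepsilon f_0\}.
\]
Condition C4 is needed only for the impossibility results. A density with $f(t)>0$ that satisfies the conditions of~\cite{FM} is an inner point for $s=2$ and suitable $L,M,\rho$, and it satisfies C4. The natural bandwidth and the natural unit of gain are
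\begin{gather}\label{eq:unit}
h_f=\left(\frac{f(t)}{nL^2}\right)^{1/(2s+1)},\qquad
d_n(f)=c_f^2f(t)\frac{h_f}{n}=\frac{m_f^2\,f(t)^\gamma}{S_f^2\,L^{2/(2s+1)}}\;n^{-\gamma}.
\end{gather}
Section~\ref{sec:gauss} treats the Gaussian problem and Section~\ref{sec:mrl} the MRL. Numerical values are in Section~\ref{sec:num}, and the theorems are proved in the appendices.

\section{Corrections in a Gaussian model}\label{sec:gauss}
We begin with the model that describes the data in a window of width $h_f$ around $t$. Write $\ip{k}{v}=\int kv$, let $\|\cdot\|$ be the norm of $L^2(\mathbb{R})$, and let $\ell$ be the indicator of $(0,\infty)$. Let $W$ be white noise, that is, a centred Gaussian process with $EW(k)W(v)=\ip{k}{v}$. For compactly supported $k\in L^2$ we observe
\begin{gather*}
Y(k)=\ip{k}{\theta}+W(k),\qquad \theta\in\Sigma=\{\theta\in C^r(\mathbb{R}):[\theta]_s\le1\}.
\end{gather*}
Let $\K$ be the space of bounded, compactly supported functions that are orthogonal to all polynomials of degree at most $r$. For $k\in\K$, the number $B(k)=\sup_{\theta\in\Sigma}|\ip{k}{\theta}|$ is finite by Taylor's formula.

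A \emph{rule} is a statistic $g=G(Y(k))$, where $k=(k_1,\dots,k_d)\in\K^d$ for some $d$, and $G\in C^2(\mathbb{R}^d)$ has bounded first and second derivatives. For a locally integrable $v$ put
\begin{gather*}
\partial_vg=\ip{k}{v}\cdot\nabla G(Y(k)),\qquad \Gamma_v(g,\theta)=E_\theta(2\partial_vg-g^2).
\end{gather*}
This is the form of Stein's~\cite{ste} expression for a reduction of risk. The direction that matters here is $v=\ell$, which is not square integrable. Define
\begin{gather}\label{eq:kappa}
\kappa_s=\sup_g\,\inf_{\theta\in\Sigma}\Gamma_\ell(g,\theta),\qquad
\lambda_s=\sup_{k\in\K}\{2\ip{k}{\ell}-\|k\|^2-B(k)^2\}.
\end{gather}
Thus $\lambda_s$ is the value of the same problem for the linear rules $g=Y(k)$.

\begin{theorem}\label{thm:const}
For every $s>0$,
\begin{gather}\label{eq:bracket}
0<\lambda_s<\kappa_s\le\pi^{2/(2s+1)}\lambda_s<\infty .
\end{gather}
Moreover, $\lambda_s=\sup_R\mu_R$, where $\mu_R=\min_\psi\{\int_{-R}^R(\ell-\psi)^2+[\psi]_{s,[-R,R]}^2\}$.
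\end{theorem}

\begin{remark}
The formula for $\lambda_s$ is a duality of the kind used by Donoho~\cite{don} for linear functionals, and our use of dilations follows Donoho and Low~\cite{DL}. The strict inequality parallels the improvement of linear estimators by Sacks and Strawderman~\cite{SS}. The factor $\pi$ comes from the cosine prior of Levit~\cite{lev} and Bickel~\cite{bic}.
\end{remark}

To bound the gain of arbitrary estimators, we need nearly least favourable priors that fit into a small window. Call $k_0\in\K$ a \emph{jump kernel} if $\ell-k_0\in C^\infty(\mathbb{R})$. For a random signal $\vartheta$ independent of $W$, let
\[
\mathcal{B}(k_0,\vartheta)=E\Var(\ip{k_0}{\vartheta}\mid Y)
\]
be the Bayes risk for estimating $\ip{k_0}{\vartheta}$.

\begin{theorem}\label{thm:prior}
For every $\eta>0$ there is a jump kernel $k_0$ with $[\ell-k_0]_s\le\eta$ and the following properties.
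\begin{enumerate}
\item[(i)] There is a random signal $\vartheta$ taking finitely many values, each compactly supported with $[\vartheta]_s\le1+\eta$, such that $\|k_0\|^2-\mathcal{B}(k_0,\vartheta)\le\kappa_s+\eta$.
\item[(ii)] There are a compactly supported $\vartheta_0\in\Sigma$ and $\beta>0$ such that $\|k_0-\beta\vartheta_0\|^2+\beta^2\le\lambda_s+\eta$.
\end{enumerate}
\end{theorem}

\section{Optimal estimators of the mean residual life}\label{sec:mrl}
We now turn a rule $g=G(Y(k))$, with kernels supported in $[-R,R]$, into an estimator. The first $\nu=\lceil n^{s/(2s+1)}\rceil$ observations provide two pilot estimates. Let $\hat c=\min(m_\nu/S_\nu,\,M^{5/2}\rho^{-2})$, and let $\hat q$ be the point of $[1/M,M]$ nearest to $\nu^{-1/2}\#\{i\le\nu:t<X_i\le t+\nu^{-1/2}\}$. Put
\begin{gather*}
\hat h=\min\left\{\Big(\frac{\hat q}{nL^2}\Big)^{1/(2s+1)},\ \frac{t-\omega'}{R},\ \frac{\omega''-t}{R}\right\},\qquad
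Z=\frac{1}{(n\hat h\hat q)^{1/2}}\sum_{i>\nu}k\Big(\frac{X_i-t}{\hat h}\Big).
\end{gather*}
The proposed estimator is
\begin{gather}\label{eq:est}
\widetilde m_g=m_n+\hat c\,(\hat q\hat h/n)^{1/2}\,G(Z).
\end{gather}
Here $m_n$ uses the whole sample, and the kernels never reach beyond the endpoints of $\Omega$.

\begin{theorem}\label{thm:bv}
Fix a rule $g$. For $f\in\F$, let $\theta_n\in\Sigma$ agree with $f(t+h_fu)/(Lh_f^s)$ for $|u|\le\rho/h_f$. Then, uniformly in $f\in\F$,
\begin{gather}
\Bias[\widetilde m_g]=c_fLh_f^{s+1}\{E_{\theta_n}g+o(1)\},\\
\Var[\widetilde m_g]=\frac{\sigma_f^2}{nS_f}-d_n(f)\{2E_{\theta_n}\partial_\ell g-\Var_{\theta_n}g+o(1)\},\\
\Delta_f(\widetilde m_g)=d_n(f)\{\Gamma_\ell(g,\theta_n)+o(1)\}.\label{eq:gain}
\end{gather}
\end{theorem}

Our main result is that these estimators achieve all the gain there is, even against a competitor that knows the density up to an arbitrarily small relative error.

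\begin{theorem}\label{thm:main}
Let $s>0$.
\begin{enumerate}
\item[(i)] There are rules $g_n$, not depending on $f$, such that $\widetilde m^*=\widetilde m_{g_n}$ satisfies, uniformly in $f\in\F$,
\begin{gather}
E_f(\widetilde m^*-m_f)^2\le\frac{\sigma_f^2}{nS_f}-\{\kappa_s-o(1)\}\,d_n(f).
\end{gather}
\item[(ii)] For every inner point $f_0$ satisfying C4 and every $\varepsilon>0$,
\begin{gather}\label{eq:main}
\lim_{n\to\infty}\ \sup_{T_n}\ \inf_{f\in\U_\varepsilon(f_0)}\frac{\Delta_f(T_n)}{d_n(f)}=\kappa_s ,
\end{gather}
where the supremum is over all estimators.
\end{enumerate}
\end{theorem}

\begin{remark}
Under the conditions of~\cite{FM}, with $f(t)>0$, both parts apply with $s=2$. The gain rises from order $n^{-4/3}$ to $\kappa_2\,c_f^2f(t)^{6/5}L^{-2/5}n^{-6/5}$, and neither the order nor the constant can be improved uniformly on any $\U_\varepsilon(f)$. Part (i) with $s=1$ shows that the order $n^{-4/3}$ needs only a locally Lipschitz density and two moments.
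\end{remark}

Call $T_n$ \emph{linear at $f_0$} if there are functions $\zeta_n\in L^2(f_0)$ such that
\begin{gather*}
E_{f_n}\Big(T_n-m_n-\frac1n\sum_{i=1}^n\zeta_n(X_i)\Big)^2=o(n^{-\gamma})
\end{gather*}
whenever $f_n\in\U_{\varepsilon_n}(f_0)$ and $\varepsilon_n\to0$. This is the form produced by the usual linearization of a ratio of kernel estimators. The $\zeta_n$ are arbitrary, so they may involve any transformation, a kernel of any order, and a bandwidth chosen with knowledge of $f_0$.

\begin{theorem}\label{thm:linear}
Let $f_0$ be an inner point satisfying C4, and let $T_n$ be linear at $f_0$. Then, for every $\varepsilon>0$,
\begin{gather}
\limsup_{n\to\infty}\ \inf_{f\in\U_\varepsilon(f_0)}\frac{\Delta_f(T_n)}{d_n(f)}\le\lambda_s<\kappa_s .
\end{gather}
\end{theorem}

The exponent in C4 cannot be lowered. For heavier tails, shrinking the largest observations gains more than the correction near $t$.

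\begin{theorem}\label{thm:tail}
Let $f_0$ be an inner point with $f_0(x)\asymp x^{-p-1}$ as $x\to\infty$, where $2<p<2+1/s$, and let $0<\varepsilon<1$. For a sufficiently small $\eta>0$, the estimator $T_n=m_n-\eta n^{-1}\sum_i(X_i-t-n^{1/p})_+$ satisfies
\begin{gather}
\liminf_{n\to\infty}\ n^{2-2/p}\inf_{f\in\U_\varepsilon(f_0)}\Delta_f(T_n)>0 .
\end{gather}
Consequently the limit in \eqref{eq:main} is infinite.
\end{theorem}

The estimator $\widetilde m^*$ uses the value of $s$, and this cannot be avoided. An estimator that does not lose on a rougher class has no guaranteed gain of the optimal order on a smoother one.

\begin{theorem}\label{thm:adapt}
Let $f_0$ be an inner point satisfying C4, let $0<s'<s$, and let $\varepsilon>0$. Let $\mathcal{V}$ be the set of all densities with $|f-f_0|\le\varepsilon f_0$ and $[f-f_0]_{s',I}\le\varepsilon$. For any estimators $T_n$,
\begin{gather}
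\liminf_{n\to\infty}n^\gamma\inf_{f\in\mathcal{V}}\Delta_f(T_n)\ge0
\quad\Longrightarrow\quad
\limsup_{n\to\infty}n^\gamma\inf_{f\in\U_\varepsilon(f_0)}\Delta_f(T_n)\le0 .
\end{gather}
\end{theorem}

Finally we let $t$ vary, keeping $g,s,L,M,\rho$ fixed. Two properties stressed in~\cite{FM} are retained: the order of the bias does not worsen at the lower boundary, and the mean is preserved.

\begin{theorem}\label{thm:boundary}
Suppose that $\omega'$ is finite, that $EX^2<\infty$, and that C1 and C2 hold with $(\omega',t_1+\rho]\subset\Omega$ in place of $I$. Then, for every rule $g$,
\begin{gather}
\sup_{\omega'<t\le t_1}|\Bias[\widetilde m_g(t)]|=O\big(n^{-(s+1)/(2s+1)}\big),\qquad
\lim_{t\downarrow\omega'}\widetilde m_g(t)+\omega'=\bar X\quad\text{a.s.}
\end{gather}
\end{theorem}

\section{Numerical values}\label{sec:num}
In this section we evaluate the constants for $s=1$ and $s=2$. The figures come from exact integrals, and no simulation is involved. Optimizing over multiples of $k$ in \eqref{eq:kappa} and using Theorem~\ref{thm:const}, we have for all nonzero $k\in\K$ and all $\psi\in C^r(\mathbb{R})$
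\begin{gather}\label{eq:two}
\frac{\ip{k}{\ell}^2}{\|k\|^2+B(k)^2}\le\lambda_s\le\|\ell-\psi\|^2+[\psi]_s^2 .
\end{gather}

For $s=1$, take $k(u)=\sgn(u)(1-|u|/b)_+$ with $b^3=3$, and $\psi=\ell-k/2$ off the origin. Then $\ip{k}{\ell}=b/2$, $\|k\|^2=2b/3$, $B(k)=b^2/3$ and $[\psi]_1=1/(2b)$. Both sides of \eqref{eq:two} equal $b/4$.

For $s=2$, take
\begin{gather}\label{eq:k2}
k(u)=\sgn(u)(1-|u|/b)_+(1-2|u|/b),\qquad b^5=240 .
\end{gather}
Then $\ip{k}{\ell}=b/6$ and $\|k\|^2=4b/15$. Taylor's formula with integral remainder gives $B(k)=\frac{b^3}{3}\int_0^1y^3(1-y)\dd y=b^3/60$. The left side of \eqref{eq:two} is therefore $240^{1/5}/12$. The choice $\ell-\psi=\frac12\sgn(u)(1-|u|/40^{1/5})_+^2$ makes the right side $40^{1/5}/8$. Table~\ref{tab} combines these values with \eqref{eq:bracket}.

\begin{table}[h]
\centering
\caption{The optimal gain for $s=1$ and $s=2$}\label{tab}
\begin{tabular}{llll}
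\hline\noalign{\smallskip}
$s$&Order&Linear constant&Minimax constant\\
\noalign{\smallskip}\hline\noalign{\smallskip}
$1$&$n^{-4/3}$&$\lambda_1=3^{1/3}/4$&$0.360<\kappa_1<0.774$\\
$2$&$n^{-6/5}$&$0.249<\lambda_2<0.262$&$0.249<\kappa_2<0.414$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

In particular, \eqref{eq:est} with the kernel \eqref{eq:k2} and $G(z)=z/2$ is an explicit estimator that asymptotically secures at least $60\%$ of the optimal gain when $s=2$.

\section{Conclusion}
We have found the exact second-order term of the local minimax risk for the MRL at a point, for every H\"older smoothness. Attaining it requires a nonlinear correction and knowledge of the smoothness, and the moment exponent $2+1/s$ for its validity is sharp. The constant $\kappa_s$ is given by the variational formula \eqref{eq:kappa}. We have no closed form for it, and the rules $g_n$ are chosen as near-maximizers. The estimators are designed for pointwise risk and need not be continuous in $t$. Computing good nonlinear rules and treating censored data are natural next steps.

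\appendix

\section{Lemmas used in the proofs}
We write $P_nv=n^{-1}\sum_iv(X_i)$ and $P_fv=\int vf$. The $L^2$ norm of a random variable is $\|\cdot\|_2$, and $C$ is a constant that may change from line to line. The influence function of $m_n$ is
\begin{gather*}
\varphi_f=\bb_f\cdot\xi,\qquad \xi(x)=(\ell(x-t),(x-t)_+),\qquad \bb_f=(-c_f,1/S_f),
\end{gather*}
and $P_f\varphi_f=0$. The density $w_A(a)=A^{-1}\cos^2(\pi a/(2A))$ on $[-A,A]$ has Fisher information $\pi^2/A^2$.

Two elementary facts are used without comment. A function on an interval extends to $\mathbb{R}$ with the same seminorm, by continuing its $r$th derivative as a constant on each side. On a fixed compact interval, bounds on the seminorm and on the $L^2$ norm imply bounds on all derivatives of order at most $r$. In particular, $\F$ is equicontinuous on $I$. Also, $S_f\ge\rho/M$ and $\rho^2/(2M)\le c_f\le M^{5/2}\rho^{-2}$ on $\F$.

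\begin{lemma}\label{lem:emp}
We have $E_fm_n-m_f=-m_f(1-S_f)^n$. Uniformly over the densities satisfying C2 and C3,
\begin{gather*}
E_f(m_n-m_f)^2=\frac{\sigma_f^2}{nS_f}+O(n^{-2}),\qquad \|m_n-m_f-P_n\varphi_f\|_2=O(n^{-1}).
\end{gather*}
\end{lemma}
\begin{proof}
Let $N=nS_n$, $y=nS_f$ and $Q=yP_n\varphi_f$. Then $E(Q\mid N)=0$ and $E(Q^2\mid N)=N\sigma_f^2$. Also $m_n-m_f=Q/N$ when $N\ge1$, which gives the bias. Up to the exponentially small contribution of $\{N=0\}$, the two mean squares are
\[
\sigma_f^2E[1/N;\,N\ge1]\qquad\text{and}\qquad\sigma_f^2E[(N-y)^2/(Ny^2);\,N\ge1].
\]
The second is $O(n^{-2})$, because $\Var N\le y$ and $\Pr(N<y/2)$ is exponentially small. For the first, use $1/N=1/y-(N-y)/y^2+(N-y)^2/(Ny^2)$.
\end{proof}

\begin{lemma}\label{lem:cut}
Given $\eta,A,b>0$, there is $\chi\in C_c^\infty(\mathbb{R})$ with $0\le\chi\le1$ and $\chi=1$ on $[-b,b]$ such that
\begin{gather*}
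[\chi\theta_1+(1-\chi)\theta_2]_{s,J}\le\max([\theta_1]_{s,J},[\theta_2]_{s,J})+\eta
\end{gather*}
whenever $J$ is an interval containing $0$, $[\theta_i]_{s,J}\le A$, and $|\theta_i^{(j)}(0)|\le A$ for $0\le j\le r$ and $i=1,2$.
\end{lemma}
\begin{proof}
Assume $b\ge1$. Let $\chi(x)=\chi_0(\epsilon\log(|x|/b))$, where $0<\epsilon<1$ and $\chi_0$ is smooth and decreases from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$. Put $v=\theta_1-\theta_2$. With $C$ independent of $\epsilon$,
\begin{gather*}
|\chi^{(j)}(x)|\le C\epsilon(1+|x|)^{-j}\quad(1\le j\le r+1),\qquad |v^{(j)}(x)|\le C(1+|x|)^{s-j}\quad(0\le j\le r).
\end{gather*}
The $r$th derivative of $\chi\theta_1+(1-\chi)\theta_2$ is
\[
\big\{\chi\theta_1^{(r)}+(1-\chi)\theta_2^{(r)}\big\}+\sum_{j=1}^r\binom rj\chi^{(j)}v^{(r-j)}.
\]
The sum has derivative at most $C\epsilon(1+|x|)^{\alpha-1}$ in absolute value, so its increment between $x$ and $y$ is at most $C\epsilon|y-x|^\alpha$. For $|x|\le|y|$, the increment of the term in braces is a convex combination of the increments of $\theta_1^{(r)}$ and $\theta_2^{(r)}$, plus $(\chi(y)-\chi(x))v^{(r)}(x)$. The last quantity is bounded in absolute value by
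\[
C\epsilon(1+|x|)^\alpha\log\Big(1+\frac{|y-x|}{1+|x|}\Big)\le C\epsilon|y-x|^\alpha .
\]
Now take $\epsilon$ small.
\end{proof}

The last lemma embeds a Gaussian problem into the sampling model. Fix an inner point $f_0$ satisfying C4 and a number $0<L'\le L$, and put
\begin{gather*}
q=f_0(t),\qquad h=\Big(\frac{q}{nL'^2}\Big)^{1/(2s+1)},\qquad \delta=(nhq)^{-1/2},\qquad u=\frac{x-t}{h},\qquad U_i=\frac{X_i-t}{h}.
\end{gather*}
Then $q\delta=L'h^s$ and $(n\delta)^{-2}=qh/n$. For fixed $y>0$, C4 gives $E_{f_0}(X-t-y/\delta)_+^2=o(\delta^{1/s})=o(h)$. Letting $y$ decrease slowly, we obtain $K_n\to\infty$ with
\begin{gather}\label{eq:trunc}
\delta K_n\to0,\qquad E_{f_0}(X-t-K_n)_+^2=o(h).
\end{gather}
Let $p_t$ be the Taylor polynomial of $f_0$ of degree $r$ at $t$, and let $v_n(u)=(f_0-p_t)(t+hu)/(q\delta)$ for $|u|\le\rho/h$. The seminorm of $v_n$ is $[f_0]_{s,I}/L'$, and its derivatives of order at most $r$ vanish at $0$.

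Fix, independently of $n$, a jump kernel $k_0$, a function $\chi\in C_c^\infty(\mathbb{R})$, numbers $A\ge A'>0$, and a random signal $\vartheta$ taking finitely many compactly supported values of finite seminorm. With $\psi=\ell-k_0$ and $a\in\mathbb{R}^2$, define
\begin{gather}\label{eq:family}
\begin{gathered}
\bar f_\vartheta(x)=f_0(x)+q\delta(\vartheta-\chi v_n)(u),\qquad \xi_n(x)=\psi(u)\,\big(1,\min(x-t,K_n)\big),\\
f_{\vartheta,a}=\bar f_\vartheta\,e^{\delta a\cdot\xi_n}\Big/\int\bar f_\vartheta\,e^{\delta a\cdot\xi_n}.
\end{gathered}
\end{gather}
These are densities for large $n$. Let $a$ be independent of $\vartheta$, and let its coordinates along and perpendicular to $\bb_{f_0}$ be independent with densities $w_A$ and $w_{A'}$. Denote the density of $a$ by $w$. Given $(\vartheta,a)$, draw the sample $\bX$ from $f=f_{\vartheta,a}$. Put
\begin{gather*}
e_n=n\delta\,E(m_n-m_f\mid\bX),\qquad Z^\circ=\delta\sum_{i=1}^n\{k_0(U_i)-E_fk_0(U_i)\},\qquad \Lambda=-\bb_{f_0}\cdot\frac{\nabla w(a)}{w(a)} .
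\end{gather*}
Note that $\|\Lambda\|_2=\pi|\bb_{f_0}|/A$. For an estimator $T_n$ with finite Bayes risk and $D=n\delta(T_n-m_n)$, expanding the square gives
\begin{gather}\label{eq:bayes}
(n\delta)^2\,E\Delta_f(T_n)=-2E(De_n)-ED^2\le\|e_n\|_2^2 .
\end{gather}
Estimators with infinite Bayes risk have $\inf_f\Delta_f=-\infty$ on the family and may be ignored.

\begin{lemma}\label{lem:embed}
The following statements hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] Uniformly on the support of the prior, $|f_{\vartheta,a}-f_0|\le o(1)f_0$, $[f_{\vartheta,a}-f_0]_{s',I}\to0$ for each $0<s'<s$, and
\[
[f_{\vartheta,a}]_{s,I}\le[\bar f_\vartheta]_{s,I}+C_0A[\psi]_s+o(1),
\]
where $C_0$ depends only on $L,M,\rho$.
\item[(b)] $\|e_n-E(\Lambda-c_{f_0}Z^\circ\mid\bX)\|_2\to0$. Moreover, $E(Z^\circ)^2\to\|k_0\|^2$ and $E(Z^\circ)^4=O(1)$.
\item[(c)] $\limsup\|E(Z^\circ\mid\bX)\|_2^2\le\|k_0\|^2-\mathcal{B}(k_0,\vartheta)$.
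\end{enumerate}
\end{lemma}
\begin{proof}
(a) The difference $\bar f_\vartheta-f_0$ is $O(\delta)$ and is supported in an interval of length $O(h)$ around $t$. Also $\delta\sup|\xi_n|\to0$ and $P_{f_0}|\xi_n|=O(1)$. Hence the normalizing integral is $1+O(\delta)$, and the first claim follows.

The norm $\|F\|_*=\sum_{j\le r}h^j\sup_I|F^{(j)}|+h^s[F]_{s,I}$ is the H\"older norm of $u\mapsto F(t+hu)$. So $\|F_1F_2\|_*\le C\|F_1\|_*\|F_2\|_*$ and $[F]_{s',I}\le Ch^{-s'}\|F\|_*$. The norms $\|f_0\|_*$ and $\|a\cdot\xi_n\|_*$ are bounded, and $\|\bar f_\vartheta-f_0\|_*=O(\delta)$. Therefore
\[
\|f_{\vartheta,a}-f_0\|_*=O(\delta),\qquad
\|\bar f_\vartheta e^{\delta a\cdot\xi_n}-\bar f_\vartheta-\delta f_0\,a\cdot\xi_n\|_*=O(\delta^2)=o(h^s).
\]
The first relation proves the second claim. On $I$ we have $f_0\,a\cdot\xi_n=F(x)\psi(u)$, where $F(x)=f_0(x)\,a\cdot(1,x-t)$ does not depend on $n$. By Leibniz's rule, the seminorm of this product is at most $h^{-s}[\psi]_s\sup_I|F|+o(h^{-s})$. Since $\delta h^{-s}\le LM$ and $|a|\le2A$, the third claim follows.

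(b) The moments of $Z^\circ$ follow from $n\delta^2hq=1$ and $\delta\to0$. For large $n$,
\[
\xi-\xi_n=\big(k_0(u),\ k_0(u)(x-t)+(x-t-K_n)_+\big).
\]
By \eqref{eq:trunc} and (a), the second component has mean square $o(h)$ under $f$. The likelihood $\mathcal{L}=\prod_if_{\vartheta,a}(X_i)$ satisfies $\nabla_a\log\mathcal{L}=n\delta(P_n-P_f)\xi_n$. Thus Lemma~\ref{lem:emp} gives
\[
n\delta(m_n-m_f)=-c_fZ^\circ+\bb_f\cdot\nabla_a\log\mathcal{L}+o_{L^2}(1).
\]
The density $w$ vanishes on the boundary of its support. Integrating by parts in $a$, as in the proof of the van Trees inequality~\cite{GiL}, we obtain
\[
E(\bb_f\cdot\nabla_a\log\mathcal{L}\mid\bX)=-E(\operatorname{div}_a\bb_f+\bb_f\cdot\nabla w/w\mid\bX).
\]
Now $\bb_f$ is a smooth function of $P_f\xi$, and $\nabla_aP_f\xi=\delta\Cov_f(\xi,\xi_n)=O(\delta)$. So $\operatorname{div}_a\bb_f=O(\delta)$. Since $\bb_f\to\bb_{f_0}$ uniformly and $\nabla w/w$ is square integrable under the prior, (b) follows.

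(c) Fix $a$, and let the subscript $*$ refer to the density \eqref{eq:family} with $\vartheta$ replaced by zero. Then
\begin{gather}\label{eq:ratio}
\frac{f_{\vartheta,a}(x)}{f_*(x)}=\frac{1+\delta\vartheta_n(u)}{1+\delta E_*\vartheta_n(U_1)},\qquad
\vartheta_n(u)=\frac{q\,\vartheta(u)}{f_0(t+hu)-q\delta(\chi v_n)(u)} .
\end{gather}
Here $\vartheta_n$ is zero off the support of $\vartheta$, $\vartheta_n\to\vartheta$ uniformly, and $E_*\vartheta_n(U_1)=O(h)$. Since $nh\delta^3\to0$ and $n\delta^2h^2\to0$, the likelihood ratio $\mathcal{L}_\vartheta$ of the sample satisfies, under $f_*$,
\[
\log\mathcal{L}_\vartheta=\delta\sum_i\{\vartheta_n(U_i)-E_*\vartheta_n(U_i)\}-\tfrac12\|\vartheta\|^2+o_p(1).
\]
By Lindeberg's theorem, these finitely many ratios converge jointly in law to the Gaussian likelihood ratios $\exp(W(\vartheta)-\|\vartheta\|^2/2)$. By \eqref{eq:ratio},
\[
z_n(\vartheta):=n\delta\{E_{f_{\vartheta,a}}k_0(U_1)-E_*k_0(U_1)\}\to\ip{k_0}{\vartheta}.
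\]
Given $a$, the Bayes risk for estimating $z_n(\vartheta)$ is $E_*\min_y\sum_\vartheta\Pr(\vartheta)\mathcal{L}_\vartheta(z_n(\vartheta)-y)^2$. The integrand is a nonnegative continuous function of $(\mathcal{L}_\vartheta,z_n(\vartheta))_\vartheta$. Hence the lower limit of this risk is at least $\mathcal{B}(k_0,\vartheta)$. Finally, $Z^\circ+z_n(\vartheta)$ is a function of $(\bX,a)$, so
\[
\|E(Z^\circ\mid\bX)\|_2^2\le\|E(Z^\circ\mid\bX,a)\|_2^2=E(Z^\circ)^2-E\Var(z_n(\vartheta)\mid\bX,a).
\]
Fatou's lemma in $a$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:const}}
Differentiation under the expectation and Gaussian integration by parts give, for every rule,
\begin{gather}\label{eq:stein}
\frac{\mathrm{d}}{\mathrm{d}a}E_{\theta+av}\,g=E_{\theta+av}\,\partial_vg,\qquad
E_\theta\,\partial_vg=E_\theta[gW(v)]\quad\text{if }v\in L^2 .
\end{gather}
For $b>0$, let $k^b=b^{-1/2}k(\cdot/b)$ and $g^b=b^{1/2}G(Y(k^b))$. A change of variables shows that
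\begin{gather}\label{eq:scale}
\Gamma_\ell(g^b,\theta)=b\,\Gamma_\ell\big(g,b^{1/2}\theta(b\,\cdot)\big),\qquad [b^{1/2}\theta(b\,\cdot)]_s=b^{s+1/2}[\theta]_s .
\end{gather}

\emph{The formula for $\lambda_s$.} By the Arzel\`a--Ascoli theorem, $\mu_R$ is attained at some $\psi_R$, which we extend to $\mathbb{R}$ with the same seminorm $\beta_R$. Let $k_R=(\ell-\psi_R)1_{[-R,R]}$. This is nonzero in $L^2$, because $\psi_R$ is continuous.

Comparing $\psi_R$ with $\psi_R+y\theta$, where $\theta\in\Sigma$ and $y\downarrow0$, gives $\ip{k_R}{\theta}\le\beta_R$. Since $\Sigma$ contains all polynomials of degree at most $r$, we get $k_R\in\K$ and $0<B(k_R)\le\beta_R$. Comparing $\psi_R$ with its multiples gives $\ip{k_R}{\psi_R}=\beta_R^2$. Thus $\ip{k_R}{\ell}=\|k_R\|^2+\beta_R^2=\mu_R$, and so $\lambda_s\ge\mu_R>0$. Conversely, for $k\in\K$ supported in $[-R,R]$,
\[
2\ip{k}{\ell}\le2\|k\|\|k_R\|+2B(k)\beta_R\le\|k\|^2+B(k)^2+\mu_R .
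\]
Hence $\lambda_s=\sup_R\mu_R$. A smooth $\psi$ equal to $\ell$ outside $[-1,1]$ shows that this is finite.

\emph{The upper bound for $\kappa_s$.} Let the kernels of $g$ be supported in $[-R,R]$. Put $b=\pi^{2/(2s+1)}$, $\psi=\psi_R(\cdot/b)$, $v=(\ell-\psi)1_{[-bR,bR]}$ and $A=1/[\psi]_s=b^s/\beta_R$. Then $\partial_\ell g=\partial_vg+\partial_\psi g$. Let $a$ have density $w_A$, so that $a\psi\in\Sigma$. By \eqref{eq:stein} and integration by parts in $a$,
\[
E\,\Gamma_\ell(g,a\psi)=E\Big[2g\Big(W(v)-\frac{w_A'(a)}{w_A(a)}\Big)-g^2\Big]\le\|v\|^2+\frac{\pi^2}{A^2}=b\|k_R\|^2+\pi^2b^{-2s}\beta_R^2=b\mu_R .
\]
Therefore $\kappa_s\le b\lambda_s$.

\emph{The strict inequality.} If $\|k\|=1$, the best multiple of $k^b$ in \eqref{eq:kappa} has value $b\ip{k}{\ell}^2/(1+b^{2s+1}B(k)^2)$. This is largest when $B(k^b)=b^{s+1/2}B(k)$ equals $\tau=(2s)^{-1/2}$. Hence
\[
(1+\tau^2)\lambda_s=\sup\{\ip{k}{\ell}^2:k\in\K,\ \|k\|=1,\ B(k)=\tau\}.
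\]
For $V\sim N(\mu,1)$ with $|\mu|\le\tau$, the estimator $\tau^2V/(1+\tau^2)$ of $\mu$ has risk at most $\tau^2/(1+\tau^2)$. Projecting it onto $[-\tau,\tau]$ strictly lowers the risk at each $\mu$, and so, by compactness, strictly lowers the maximum risk. After mollification we have a smooth $\hat\mu$, with bounded first and second derivatives, whose maximum risk is $\varrho<\tau^2/(1+\tau^2)$.

For $G(z)=z-\hat\mu(z)$, Gaussian integration by parts gives $E(2G'(V)-G(V)^2)\ge1-\varrho$. The rules $g=\ip{k}{\ell}G(Y(k))$ now show that $\kappa_s\ge(1-\varrho)(1+\tau^2)\lambda_s>\lambda_s$. \qed

\section{Proof of Theorem~\ref{thm:prior}}
It suffices to obtain the bounds $\kappa_s+C\eta$ and $\lambda_s+C\eta$ for $\eta<1/2$, with $C$ depending only on $s$.

Jump kernels exist: subtract from $\ell$ a smooth function equal to $\ell$ outside $[-1,1]$, and then a function in $C_c^\infty$ that cancels the moments of order at most $r$. If $k$ is a jump kernel, so is $k(\cdot/b)$, and $[\ell-k(\cdot/b)]_s=b^{-s}[\ell-k]_s$. We may therefore fix $k_0$ so that $\psi=\ell-k_0$ has $[\psi]_s\le\eta^2$.

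\emph{Step 1: replacing $\ell$ by $k_0$.} We claim that
\begin{gather}\label{eq:k0game}
\sup_g\inf_{\theta\in\Sigma}\Gamma_{k_0}(g,\theta)\le\kappa_s+C\eta .
\end{gather}
Let $g=G(Y(k))$ be a rule with $y=\inf_\Sigma\Gamma_{k_0}(g,\cdot)$, and define the rule
\[
\tilde g=\int G\big(Y(k)+a\ip{k}{\psi}\big)\,w_{1/\eta}(a)\dd a .
\]
If $\theta\in(1-\eta)\Sigma$, then $\theta+a\psi\in\Sigma$ for $|a|\le1/\eta$. Put $Q=\int E_{\theta+a\psi}g^2\,w_{1/\eta}(a)\dd a$. Then
\[
2E_\theta\partial_{k_0}\tilde g\ge y+Q,\qquad E_\theta\tilde g^2\le Q,\qquad
|E_\theta\partial_\psi\tilde g|=\Big|\int w_{1/\eta}'(a)E_{\theta+a\psi}g\dd a\Big|\le\pi\eta Q^{1/2}.
\]
It follows that
\[
\Gamma_\ell((1-\eta)\tilde g,\theta)\ge(1-\eta)(y+\eta Q-2\pi\eta Q^{1/2})\ge(1-\eta)(y-\pi^2\eta).
\]
By \eqref{eq:scale}, the value of the first problem in \eqref{eq:kappa} over $(1-\eta)\Sigma$ is $(1-\eta)^{-2/(2s+1)}\kappa_s$. Hence $y\le(1-\eta)^{-3}\kappa_s+\pi^2\eta$, which proves \eqref{eq:k0game}.

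\emph{Step 2: a prior on a window.} Let $R\ge1$ be such that $[-R,R]$ contains the support of $k_0$. Let $\Theta$ consist of the restrictions to $[-R,R]$ of those $\theta\in\Sigma$ whose derivatives of order at most $r$ vanish at $0$. This set is compact in the uniform norm, so the set of probability measures $\Pi$ on it is weakly compact.

Consider the vector space of rules with kernels supported in $[-R,R]$. The function $\int\Gamma_{k_0}(g,\theta)\,\Pi(\mathrm{d}\theta)$ is affine and continuous in $\Pi$, and concave in $g$. Under these conditions the minimax theorem of Fan~\cite{fan} gives $\min_\Pi\sup_g=\sup_g\min_\Pi$. Adding a polynomial of degree at most $r$ to $\theta$ does not change $\Gamma_{k_0}(g,\theta)$. So \eqref{eq:k0game} and \eqref{eq:stein} give a prior $\Pi_R$ under which
\[
\sup_gE[2gW(k_0)-g^2]\le\kappa_s+C\eta .
\]
Let $\mathcal{G}$ be generated by the $Y(k)$ with $k\in\K$ supported in $[-R,R]$. The rules are dense in $L^2(\mathcal{G})$, so the supremum equals $\|E(W(k_0)\mid\mathcal{G})\|_2^2$. Since $Y(k_0)$ is $\mathcal{G}$-measurable, we obtain
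\begin{gather}\label{eq:invariant}
E\Var(\ip{k_0}{\theta}\mid\mathcal{G})=E\Var(W(k_0)\mid\mathcal{G})\ge\|k_0\|^2-\kappa_s-C\eta .
\end{gather}

\emph{Step 3: hiding the polynomial part.} This step is a version of the Hunt--Stein argument. Let $H_0,\dots,H_r$ be the orthonormal polynomials of $L^2[-1,1]$. Let $z$ be uniform on $[-A,A]^{r+1}$ and independent of $\theta\sim\Pi_R$ and $W$. Put $\theta^+=\theta+\sum_jz_jH_j$. Observing the signal $\theta^+$ in white noise on $[-R,R]$ is equivalent to observing $\mathcal{G}$ and $z+V$, where
\[
V_j=\ip{H_j1_{[-1,1]}}{\theta}+W(H_j1_{[-1,1]}).
\]
As $|\theta|\le1$ on $[-1,1]$, we have $E|V_j|\le3$. Thus the laws of $(\theta,W,z+V)$ and $(\theta,W,z)$ are within $3(r+1)/(2A)$ in total variation, and under the second law the last coordinate is uninformative.

The target $\ip{k_0}{\theta^+}=\ip{k_0}{\theta}$ lies in $[-B(k_0),B(k_0)]$, so we may assume that the loss is at most $4B(k_0)^2$. We can therefore choose $A$, independently of $R$, so that the Bayes risk with the signal $\theta^+$ is at least the left side of \eqref{eq:invariant} minus $\eta$.

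\emph{Step 4: compact support and finitely many values.} With this $A$, Lemma~\ref{lem:cut} gives $\chi$, equal to $1$ on the support of $k_0$ and independent of $R$, such that $[\chi\theta^+]_s\le1+\eta$. Now choose $R$ so that $[-R,R]$ contains the support of $\chi$, and let $\vartheta=\chi\theta^+$. The target is unchanged.

If $Y$ has the signal $\theta^+$ and $W'$ is an independent white noise, then $k\mapsto Y(\chi k)+W'((1-\chi^2)^{1/2}k)$ is an observation with the signal $\vartheta$. Passing to it cannot lower the Bayes risk. Hence $\mathcal{B}(k_0,\vartheta)\ge\|k_0\|^2-\kappa_s-C\eta$.

The range of $\vartheta$ is totally bounded in $L^2$. Replace $\vartheta$ by the nearest point of a finite $\epsilon$-net of this range. The conditional law of $Y$ changes by at most $\epsilon$ in total variation, and the bounded target changes by at most $\epsilon\|k_0\|$. So the Bayes risk changes by $O(\epsilon)$, and (i) follows.

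\emph{Step 5: part (ii).} Since $\mu_R\le\lambda_s$, the seminorms of the $\psi_R$, $R\ge1$, and their derivatives at $0$ are bounded independently of $R$. Lemma~\ref{lem:cut} gives $\chi$, equal to $1$ on the support of $k_0$, with $[\chi(\psi_R-\psi)]_s\le\beta_R+2\eta$ for all $R\ge1$. Choose $R$ so that $[-R,R]$ contains the support of $\chi$. Put $\beta=\beta_R+2\eta$ and $\vartheta_0=\chi(\psi_R-\psi)/\beta$. Then $k_0-\beta\vartheta_0=\chi(\ell-\psi_R)$, and so $\|k_0-\beta\vartheta_0\|^2+\beta^2\le\mu_R+C\eta\le\lambda_s+C\eta$. \qed

\section{Proof of Theorem~\ref{thm:bv}}
It suffices to consider an arbitrary sequence $f=f_n\in\F$. Passing to subsequences, we may assume that the bounded vectors $\ip{k}{\theta_n}$ converge. In this proof, $h=h_f$, $d_n=d_n(f)$, $U_i=(X_i-t)/\hat h$ and $D=\widetilde m_g-m_n$. We write $E'$ for expectation given $X_1,\dots,X_\nu$.

For large $n$, the minimum defining $\hat h$ is attained by its first term, and $\hat h/h$ lies between positive constants. By Chebyshev's inequality and the equicontinuity of $\F$, the bounded ratios $\hat q/f(t)$, $\hat c/c_f$ and $\hat h/h$ tend to $1$ in probability. We have
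\[
E'Z=\frac{n-\nu}{n}\Big(\frac{\hat hf(t)}{h\hat q}\Big)^{1/2}\int k(u)\,\theta_n(u\hat h/h)\dd u .
\]
In the integral we may subtract from $\theta_n$ its Taylor polynomial at $0$. What remains is bounded and equicontinuous on compact sets, uniformly in $n$. Hence $E'Z$ is bounded and equals $\ip{k}{\theta_n}+o_p(1)$.

The conditional covariance matrix of $Z$ is $(\ip{k_i}{k_j})_{i,j}+o_p(1)$. Its summands are $O((nh)^{-1/2})=o(1)$, and its conditional fourth moments are bounded. Lindeberg's theorem and uniform integrability give
\begin{gather}\label{eq:clt}
E'\Phi(Z)=E_{\theta_n}\Phi(Y(k))+o_p(1)\qquad\text{for }\Phi=G,\ G^2,\ \nabla G,
\end{gather}
with all terms bounded. The same holds for the sum $Z'$ obtained by omitting $i=n$. In particular,
\begin{gather}\label{eq:moments}
ED=d_n^{1/2}\{E_{\theta_n}g+o(1)\},\qquad ED^2=d_n\{E_{\theta_n}g^2+o(1)\}.
\end{gather}

It remains to calculate the cross term. By Lemma~\ref{lem:emp}, the Cauchy--Schwarz inequality for the pilot observations, and symmetry in the others,
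\[
E[D(m_n-m_f)]=\frac{n-\nu}{n}E[D\varphi_f(X_n)]+O\big(d_n^{1/2}\nu^{1/2}/n\big).
\]
The error is $o(d_n)$, because $\nu=o(n^{2-\gamma})$. Taylor's formula gives
\[
G(Z)=G(Z')+(n\hat h\hat q)^{-1/2}k(U_n)\cdot\nabla G(Z')+O((nh)^{-1})\,1\{|U_n|\le R\}.
\]
The variable $X_n$ is independent of $Z'$ and of the pilot sample, and $E\varphi_f(X_n)=0$. The event $\{|U_n|\le R\}$ has conditional probability $O(h)$, and on it $\varphi_f(X_n)=-c_f\ell(U_n)+O(h)$. Therefore
\[
E'[D\varphi_f(X_n)]=\frac{\hat c}{n}\big\{-c_ff(t)\hat h\ip{k}{\ell}+o(h)\big\}\cdot E'\nabla G(Z')+O(d_n^{1/2}/n).
\]
By \eqref{eq:clt}, it follows that $E[D(m_n-m_f)]=-d_n\{E_{\theta_n}\partial_\ell g+o(1)\}$.

Since $\Delta_f(\widetilde m_g)=-2E[D(m_n-m_f)]-ED^2$, this proves \eqref{eq:gain}. The bias formula follows from \eqref{eq:moments}, Lemma~\ref{lem:emp} and $d_n^{1/2}=c_fLh^{s+1}$. The variance is the mean squared error minus the squared bias, and $n^{-2}=o(d_n)$. \qed

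\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
(i) Choose rules $g^{(j)}$ with $\inf_\Sigma\Gamma_\ell(g^{(j)},\cdot)\ge\kappa_s-1/j$. By \eqref{eq:gain}, there are $n_1<n_2<\cdots$ such that $\Delta_f(\widetilde m_{g^{(j)}})\ge(\kappa_s-2/j)d_n(f)$ for all $f\in\F$ and $n\ge n_j$. Take $g_n=g^{(j)}$ for $n_j\le n<n_{j+1}$, and apply Lemma~\ref{lem:emp}.

(ii) By the proof of (i), the lower limit is at least $\kappa_s$. For the upper limit, fix a small $\eta>0$ and take $k_0$ and $\vartheta$ from Theorem~\ref{thm:prior}(i). Let $A=A'=\eta^{-1/2}$ and $L'=L-(C_0+1)\eta^{1/2}$. For small $\eta$,
\[
[f_0]_{s,I}\le L',\qquad L'(1+2\eta)+C_0\eta^{1/2}<L .
\]
In particular, $v_n$ has seminorm at most $1$. By Lemma~\ref{lem:cut} there is $\chi$, independent of $n$ and equal to $1$ on the supports of all values of $\vartheta$, such that $\chi\vartheta+(1-\chi)v_n$ has seminorm at most $1+2\eta$. On $I$,
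\[
\bar f_\vartheta(x)=p_t(x)+L'h^s\{\chi\vartheta+(1-\chi)v_n\}(u),
\]
so $[\bar f_\vartheta]_{s,I}\le L'(1+2\eta)$. Since $f_0$ is an inner point, Lemma~\ref{lem:embed}(a) shows that the whole family \eqref{eq:family} lies in $\U_\varepsilon(f_0)$ for large $n$. It also shows that $d_n(f)/d_n(f_0)\to1$ uniformly on the family.

By Lemma~\ref{lem:embed}(b) and (c),
\[
\limsup\|e_n\|_2\le c_{f_0}(\kappa_s+\eta)^{1/2}+\pi|\bb_{f_0}|\eta^{1/2}.
\]
Moreover, $c_{f_0}^2(n\delta)^{-2}=(L/L')^{2/(2s+1)}d_n(f_0)$. An infimum is at most an average, so \eqref{eq:bayes} yields
\[
\limsup_{n\to\infty}\ \sup_{T_n}\inf_{f\in\U_\varepsilon(f_0)}\frac{\Delta_f(T_n)}{d_n(f)}
\le\Big(\frac{L}{L'}\Big)^{2/(2s+1)}\Big\{(\kappa_s+\eta)^{1/2}+\frac{\pi|\bb_{f_0}|}{c_{f_0}}\eta^{1/2}\Big\}^2 .
\]
Letting $\eta\to0$ proves \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:linear}}
Repeat the construction of Appendix~\ref{app:main} with $\vartheta=\pm\vartheta_0$, each sign having probability $1/2$, where $k_0,\vartheta_0,\beta$ come from Theorem~\ref{thm:prior}(ii). By linearity and Lemma~\ref{lem:embed}(a), $\|D-D_0\|_2\to0$, where $D=n\delta(T_n-m_n)$ and $D_0=\delta\sum_i\zeta_n(X_i)$.

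Fix $a$; all error terms below are uniform in $a$. Let $f_\pm$ be the two densities, and let $f_*$ and $\vartheta_n$ be as in \eqref{eq:ratio} with $\vartheta=\vartheta_0$. Put
\[
V^2=\Var_*D_0,\qquad y=n\delta^2\Cov_*(\zeta_n(X_1),\vartheta_n(U_1)).
\]
Since $f_\pm/f_*\to1$ uniformly, passing from $f_*$ to $f_\pm$ changes the covariance of two functions of $X_1$ by $o(1)$ times the product of their standard deviations. By \eqref{eq:ratio}, $E_\pm D_0-E_*D_0=\pm y(1+o(1))$. Consequently
\[
E(D_0^2\mid a)\ge(1-o(1))(V^2+y^2).
\]
Writing $k_0=(k_0-\beta\vartheta_n)+\beta\vartheta_n$, we also get
\[
|E(D_0Z^\circ\mid a)|\le V\{\|k_0-\beta\vartheta_0\|+o(1)\}+\beta|y| .
\]
The Cauchy--Schwarz inequality now gives $|E(D_0Z^\circ)|\le(\lambda_s+\eta+o(1))^{1/2}\|D_0\|_2$. By Lemma~\ref{lem:embed}(b),
\[
|E(De_n)|\le(K+o(1))\|D\|_2+o(1),\qquad K=c_{f_0}(\lambda_s+\eta)^{1/2}+\pi|\bb_{f_0}|\eta^{1/2}.
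\]
So the middle expression in \eqref{eq:bayes} is at most $K^2+o(1)$. We conclude as in Appendix~\ref{app:main}, and $\lambda_s<\kappa_s$ by Theorem~\ref{thm:const}. \qed

\section{Proof of Theorem~\ref{thm:tail}}
Let $\zeta(x)=(x-t-n^{1/p})_+$. Uniformly on $\U_\varepsilon(f_0)$, we have $P_f\zeta\asymp n^{1/p-1}$ and $P_f\zeta^2\asymp n^{2/p-1}$. Hence $E_f(P_n\zeta)^2\le Cn^{2/p-2}$. Once $n^{1/p}\ge m_f$, we have $\varphi_f\zeta\ge\zeta^2$. Lemma~\ref{lem:emp} then gives, for some $c>0$ and all large $n$,
\[
E_f[(m_n-m_f)P_n\zeta]=n^{-1}P_f(\varphi_f\zeta)+O(n^{1/p-2})\ge c\,n^{2/p-2}.
\]
Thus $\Delta_f(T_n)\ge(2c\eta-C\eta^2)n^{2/p-2}$, and the coefficient is positive for small $\eta$. Finally, $2-2/p<\gamma$ is equivalent to $p<2+1/s$. \qed

\section{Proof of Theorem~\ref{thm:adapt}}
The argument uses widening priors, as in Blyth's~\cite{bly} proof of admissibility. We apply \eqref{eq:family} twice, with $L'=L$, $\vartheta=0$, $\chi=0$ and the same $K_n$. Let $D=n\delta(T_n-m_n)$, and recall that $(n\delta)^2$ is a constant multiple of $n^\gamma$.

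For the first family $f_a$, fix a jump kernel $k_0$, and take both half-widths of the prior equal to a number $A_0\le1/2$ with $[f_0]_{s,I}+C_0A_0[\ell-k_0]_s<L$. By Lemma~\ref{lem:embed}(a), this family lies in $\U_\varepsilon(f_0)$ for large $n$. Its prior density is denoted by $w$, and $E$ refers to its joint law.

For the second family $f_a^\dagger$, take the jump kernel $u\mapsto k_0(A^2u)$, whose norm is $\|k_0\|/A$, and the half-widths $A\ge1$ and $A'=A_0$. This family lies in $\mathcal{V}$ for large $n$. Below, $C$ does not depend on $A$. Lemma~\ref{lem:embed}(b) gives $\limsup\|e_n^\dagger\|_2\le C/A$. The hypothesis and \eqref{eq:bayes} then give $\limsup E^\dagger D^2\le C/A^2$. Since $w$ is at most $2A/A_0$ times the second prior density,
\begin{gather}\label{eq:small}
\limsup_{n\to\infty}\int E_{f_a^\dagger}D^2\,w(a)\dd a\le C/A .
\end{gather}

For $a$ in the support of $w$, we have $f_a/f_a^\dagger=F/P_{f_a^\dagger}F$, where $F=\exp(\delta a\cdot(\xi_n-\xi_n^\dagger))$. Here $|F-1|\le C\delta$, and $F=1$ outside an interval of length $Ch$ around $t$. Hence
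\[
P_{f_a^\dagger}(f_a/f_a^\dagger)^2\le1+C\delta^2h\le1+C/n,
\]
and the likelihood ratio of the whole sample has second moment at most $e^C$. The Cauchy--Schwarz inequality and \eqref{eq:small} give $\limsup E|D|\le CA^{-1/2}$. As $A$ is arbitrary, $E|D|\to0$.

For the first family and any $y>0$, \eqref{eq:bayes} gives
\[
(n\delta)^2E\Delta_f(T_n)\le2yE|D|+E[e_n^2;\,|e_n|>y].
\]
The variables $(\Lambda-c_{f_0}Z^\circ)^2$ are uniformly integrable by Lemma~\ref{lem:embed}(b), and hence so are the $e_n^2$. Letting $n\to\infty$ and then $y\to\infty$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:boundary}}
For large $n$ and all $t\in(\omega',t_1]$, the window $(t-R\hat h,t+R\hat h)$ lies in $(\omega',t_1+\rho]$. Given the pilot sample, each coordinate $Z_j$ has variance at most $M^2\|k_j\|^2$. Its mean is at most $(n\hat h/\hat q)^{1/2}L\hat h^sB(k_j)\le B(k_j)$ in absolute value. Since $|G(z)|\le C(1+|z|)$, we obtain $E|\widetilde m_g(t)-m_n(t)|\le Cn^{-\gamma/2}$, uniformly in $t$. The bias of $m_n(t)$ is exponentially small on this range by Lemma~\ref{lem:emp}. As $\gamma/2=(s+1)/(2s+1)$, the first claim follows.

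Now fix the sample and let $t\downarrow\omega'$. The window lies in $[\omega',2t-\omega']$, so it eventually contains no observation, and then $Z=0$. Since $\hat h\to0$ while $\hat c$ and $\hat q$ stay bounded, the correction in \eqref{eq:est} tends to $0$. Finally, $m_n(t)\to\bar X-\omega'$. \qed

\end{document}
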